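# Very Weak Interference: Undecidability in General, and the Capacity Region under Symmetry

Claude

*Autonomous unpublished manuscript*

*Abstract:* **When a two-user Interference Channel (IC) has very weak interference, the Han-Kobayashi (HK) sum-rate equals the sum-rate of Treating Interference as Noise (TIN). We prove that, nevertheless, no algorithm decides whether TIN achieves the sum capacity of a given channel in this regime. The channels have rational transition probabilities and finite alphabets of unrestricted size. The problem remains undecidable under the promise that TIN is either exactly optimal or loses at least a given amount. Hence no algorithm computes the sum capacity on this class, and no algorithmically certifiable family of noisy interference conditions is complete. We then show that symmetry removes the difficulty. If each finite input alphabet carries a transitive group of channel symmetries, then under very weak interference the whole capacity region is Farsani's semi-joint decoding region.**

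## I. INTRODUCTION

A basic question about the two-user IC is when the receivers can ignore the interference without loss. For the Gaussian channel, a noisy interference regime in which TIN achieves the sum capacity was found in [3, 4, 5] and recently enlarged in [6]. Farsani [1] extended the argument of [3, 4, 5] to general channels. Qu et al. [7] proved that TIN is optimal near every interference-free channel whose links are strictly positive and have full row rank. For general channels, such results give sufficient conditions, and one would like an exact criterion.

The natural candidate is the very weak interference regime of Farsani [1] and of Liu, Nair and Xia [2]. In this regime the HK region [8] reduces to a simpler semi-joint decoding region, and its sum-rate is that of TIN [1]. The sum capacity of a binary subclass was found in [2]. It is also known that the HK region can be strictly suboptimal [9], and that capacity questions for large networks can be undecidable [10, 11]. These results do not settle the sum capacity of two users with very weak interference.

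Our first and main result is that no algorithmic criterion exists, even inside this regime (Theorem 1). The obstruction is that the two senders can align the correlations of their codewords across time. Their covariance matrices then play the role of the measurements in a nonlocal game, and we reduce from the theorem MIP\* = RE [12]. The main step is a converse, uniform in the blocklength, showing that in our construction no code does appreciably better than its covariance matrices allow. The alphabets grow with the instance. We claim nothing for a fixed alphabet size or for the scalar Gaussian channel.

Our second result is a converse to the semi-joint decoding region for symmetric channels with very weak interference (Theorem 2). The closest earlier results concern a class of one-sided channels [13] and the binary fading channel [14].

Section II fixes the model and the tools. Section III contains the results and their proofs.

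## II. CHANNEL MODEL

A memoryless IC $\mathcal W=\mathbb P(y_1,y_2|x_1,x_2)$ has finite input alphabets $\mathcal X_1,\mathcal X_2$. It is *rational* if its output alphabets are finite and its transition probabilities are rational. Logarithms are natural.

***Definition*** [1, 2]: *The IC has very weak interference if, for all $P_{W_1X_1}P_{W_2X_2}$,*

$$I(W_1;Y_2|X_2)\le I(W_1;Y_1),\qquad I(W_2;Y_1|X_1)\le I(W_2;Y_2).\tag{1}$$

For independent inputs, put $R_{\mathcal W}(X_1^n,X_2^n)=I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)$. The sum capacity [15] and the TIN sum-rate are

$$C_{\rm sum}=\sup_n\max_{P_{X_1^n}P_{X_2^n}}\tfrac1nR_{\mathcal W}(X_1^n,X_2^n),\qquad R_{\rm TIN}=\max_{P_{X_1}P_{X_2}}R_{\mathcal W}(X_1,X_2).\tag{2}$$

*Gaussian observations:* Each occurrence of $Z$ is a fresh standard Gaussian vector. The observation $AX+Z$ has *precision* $\Lambda=A^TA$, and precisions of independent observations add. Let $X$ have finite support, let $I(\Lambda)$ be the mutual information, and let $\Sigma$ be the posterior covariance. Along a symmetric direction $H$, we have [16, 17]

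$$I'=\tfrac12\mathbb E\operatorname{tr}(H\Sigma),\qquad I''=-\tfrac12\mathbb E\operatorname{tr}(H\Sigma H\Sigma).\tag{3}$$

Let $D(E|S)$ be the average relative entropy of $P_{E|S}$ from the standard Gaussian law. If $E=AX+Z$, then

$$I(X;E|S)=\tfrac12\mathbb E|AX|^2-D(E|S),\qquad D(E|S)\ge\tfrac12\mathbb E\big|A\,\mathbb E[X|S]\big|^2.\tag{4}$$

In dimension $m$, the differential entropies of $X+Z$ and $X'+Z$ differ by at most

$$\big(m\,\mathbb E|X-X'|^2\big)^{1/2}.\tag{5}$$

This follows by differentiating along the segment from $X$ to $X'$, since the Fisher information is at most $m$ (cf. [18]).

*Matrices:* At blocklength $n$, write $\tau(A)=\operatorname{tr}(A)/n$ and $\|A\|^2=\tau(A^TA)$. A $d\times d$ matrix acts on $\mathbb R^d\otimes\mathbb R^n$ through the first factor. The $n\times n$ blocks of a matrix $K$ on this space are $K^{ij}$.

*Games:* We use MIP\* = RE [12] in its synchronous form. A game consists of a distribution on a finite set of question pairs $(x,y)$ and a rule that accepts or rejects each answer pair $(a,b)$. A strategy assigns to each question $x$ a projective measurement $\{P_{xa}\}_a$ on some $\mathbb C^n$. It answers $(a,b)$ with probability $\tau(P_{xa}P_{yb})$. From a Turing machine $\mathcal M$ one can compute a game with the following property: if $\mathcal M$ halts, some strategy wins with probability 1, and otherwise every strategy wins with probability at most $1/2$.

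## III. MAIN RESULTS

### III.A) Noisy Interference Is Undecidable

Lemma 1 turns a game into a quadratic problem about two covariance matrices. Lemmas 2 and 3 realize this problem by weak Gaussian links. Lemmas 4 and 5 assemble the links into a rational IC satisfying (1). Throughout, the constants in $O(\cdot)$ are computable from $\mathcal M$ and independent of $n$.

***Lemma 1)*** *From $\mathcal M$ one can compute $d\times d$ matrices $G,B,\Theta_1,\Theta_2$ and numbers $\varphi$ and $\Delta\in(0,1]$, with $G$ diagonal, $G\succeq I$ and $G\succeq2B^TB$, such that*

$$\Phi(K_1,K_2)=\sum_{k=1}^2\tau\big(G^{-1}K_kGK_k-\Theta_kK_k\big)+\tau(BK_1B^TK_2)+\varphi\tag{6}$$

*has the following property. If $\mathcal M$ halts, then $\Phi=0$ for some $n$ and some $0\preceq K_1,K_2\preceq2I$. Otherwise, $\Phi\ge\Delta$ for all $n$ and all $K_1,K_2\succeq0$.*

*Proof of Lemma 1)* For arbitrary real orthogonal projections $P_{xa}$, define

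$$q=\sum_x\Big\|I-\sum_aP_{xa}\Big\|^2+\sum_x\sum_{a\ne b}\tau(P_{xa}P_{xb})+\sum\tau(P_{xa}P_{yb}),$$

where the last sum runs over rejected answers to question pairs of positive probability. If $\mathcal M$ halts, a perfect strategy written over the reals gives $q=0$.

Conversely, we use a standard rounding (cf. [19]). Label the answers by integers. Let $E_{xa}$ be the spectral projection of $R_x=\sum_bbP_{xb}$ onto the eigenvalues whose nearest label is $a$. Since $\|(R_x-a)P_{xa}\|=O(\sqrt q)$, we have $\|(I-E_{xa})P_{xa}\|=O(\sqrt q)$. Hence $E_{xa}$, $E_{xa}\sum_bP_{xb}$ and $P_{xa}$ are within $O(\sqrt q)$ of each other. The strategy $\{E_{xa}\}$ therefore wins with probability $1-O(\sqrt q)$. If $\mathcal M$ does not halt, this gives $q\ge\gamma$ for a computable $\gamma\in(0,1]$.

List the involutions $2P_{xa}-I$ as $V_1,\dots,V_{d/2}$ and put $V_{-i}=-V_i$. Using both signs of the indices, we can write

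$$q(V)=q_0+\sum_i\ell_i\tau(V_i)-\sum_{i,j}w_{ij}\tau(V_iV_j),\qquad w_{ij}\ge0,\quad w_{ii}=0.$$

Take a small $\beta>0$. The constants below do not depend on it. Let $B=2I+\beta(\sqrt{w_{ij}})$. Choose $G=\operatorname{diag}(g_i)$ with large, widely separated entries, so that

$$\mu_{ij}:=\tfrac12(g_i/g_j+g_j/g_i)-1\ge\beta^{-6}\qquad(i\ne j).$$

Let $\Xi$ be the permutation matrix exchanging $i$ and $-i$. Put $H_1=K_1-I-\frac35\Xi$ and $H_2=K_2-I+\frac35\Xi$, and define

$$\rho^2=\|H_1+H_2\|^2+2\tau(K_1K_2),\qquad b=\tau(BH_1B^TH_2)-4\tau(H_1H_2),$$

$$\Phi=\sum_k\sum_{i\ne j}\mu_{ij}\|H_k^{ij}\|^2+\rho^2+b+\beta^2\Big(\tfrac{16}{25}q_0+\tfrac45\sum_i\ell_i\tau(H_1^{ii})\Big).$$

Expanding shows that $\Phi$ has the form (6). If the $H_k$ are block diagonal, then $b=\beta^2\sum w_{ij}\tau(H_1^{jj}H_2^{ii})$.

For $H_1=-H_2=\frac45\operatorname{diag}(V_i)$, we have $(K_1-I)^2=I$ and $K_2=2I-K_1$. Thus $\rho=0$ and $\Phi=\frac{16}{25}\beta^2q(V)$. This proves the halting case.

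Now let $K_1,K_2\succeq0$ satisfy $\Phi\le\beta^2$. We have $\|K_1\|^2+\|K_2\|^2\le\|K_1+K_2\|^2=O(1+\rho^2)$, so $|b|=O(\beta(1+\rho^2))$. Hence $\rho=O(1)$, and the off-diagonal blocks of $H_k$ are $O(\beta^3)$. This improves the estimates to $b=O(\beta^2)$ and $\rho=O(\beta)$.

Let $D_\pm$ be the positive and negative parts of $K_1-K_2$. Since $K_1-D_+=K_2-D_-$,

$$\|K_1-D_+\|^2=\tau\big((K_1-D_+)(K_2-D_-)\big)\le\tau(K_1K_2)=O(\beta^2).$$

With errors measured in $\|\cdot\|$, it follows that $|K_1-K_2|=2I+O(\beta)$. So $K_1=I+\Omega+O(\beta)$, where $\Omega=\operatorname{sign}(K_1-K_2)$ and $\operatorname{sign}0=1$. Therefore

$$\Omega=\operatorname{diag}(\Omega^{ii})+\tfrac35\Xi+O(\beta).$$

Both $\Omega$ and the main term on the right have bounded operator norm. Squaring gives $(\Omega^{ii})^2=\frac{16}{25}I+O(\beta)$ and $\Omega^{ii}+\Omega^{-i,-i}=O(\beta)$.

Set $V_i=\operatorname{sign}\Omega^{ii}$ for $i>0$. Then $H_1^{ii}$ and $-H_2^{ii}$ both equal $\frac45V_i+O(\beta)$ for every $i$. Consequently $\Phi\ge\frac{16}{25}\beta^2q(V)-O(\beta^3)$. For small $\beta$, we may take $\Delta=\gamma\beta^2/2$. ∎

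The next lemma bounds from below the dependence that a joint observation creates between two independent vectors.

***Lemma 2)*** *Let $U,X\in\mathbb R^m$ be independent and finitely supported. Observe*

$$y=\begin{pmatrix}y_1\\y_2\end{pmatrix}=\Lambda_a\begin{pmatrix}U\\X\end{pmatrix}+\begin{pmatrix}N_1\\N_2\end{pmatrix},\qquad\Lambda_a=\begin{pmatrix}uI&aI\\aI&\Lambda\end{pmatrix}\succ0,$$

*where the independent Gaussian noise has covariance $\Lambda_a$. Put $J(a)=I(U;X|y)$, $\xi=uU+N_1$ and $\Sigma=\operatorname{Cov}(U|\xi)$. Let $X'$ be a fresh sample from $P_{X|y}$, and let $\hat X=\mathbb E[X|y]$. Then $J(0)=J'(0)=0$, and*

$$J''(a)\ge\mathbb E\big[(X'-\hat X)^T\Sigma(X'-\hat X)\big],\qquad I(X';\xi)\le\frac{a^2}{u}\mathbb E|X|^2.\tag{7}$$

*Proof of Lemma 2)* We have $J=I(U;y|X)+I(X;y|U)-I(U,X;y)$, and the first two terms do not depend on $a$. Let $\delta_U,\delta_X$ be the deviations of $U,X$ from their posterior means. Primes denote a second posterior sample. By (3),

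$$J'=-\mathbb E[\delta_U\cdot\delta_X],\qquad J''=\tfrac12\mathbb E(\delta_U\cdot\delta_X'+\delta_X\cdot\delta_U')^2.$$

At $a=0$ the posterior is a product, so $J(0)=J'(0)=0$. Given $(y,X,X')$, the two summands in $J''$ are independent, and $\operatorname{Cov}(U|y,X)=\Sigma$. Keeping only their conditional variances gives the first bound in (7).

For the second bound, put $\tilde N=N_2-(a/u)N_1$. The pair $(X,\tilde N)$ is independent of $(U,N_1)$. Define

$$q(x)\propto P_X(x)\exp\big(x\cdot(\Lambda X+\tilde N)-\tfrac12x^T\Lambda x\big).$$

This law depends only on $(X,\tilde N)$, so

$$I(X';\xi)\le I(X';U,N_1|X,\tilde N)\le\mathbb E\log\frac{P(X'|y)}{P(X'|y,U)}+\mathbb E\log\frac{P(X'|y,U)}{q(X')}.\tag{8}$$

Here $P(\cdot|y,U)$ is the posterior of $X$, which depends on $U$ through the exponential tilt $e^{-aU\cdot x}$. By convexity, the first term is at most $\mathbb E\,D(P_{X|y,U'}\|P_{X|y,U})$. Symmetrizing in $U,U'$ shows that this equals $-a\mathbb E[\delta_U\cdot\delta_X]$.

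Next, $P(\cdot|y,U)$ is the tilt of $q$ by $e^{(a/u)N_1\cdot x}$. The logarithm of its normalizing constant has nonnegative mean, by Jensen's inequality and the independence of $N_1$ and $q$. The second term of (8) is thus at most

$$\frac au\mathbb E[N_1\cdot X']=-\frac au\mathbb E[N_1\cdot\delta_X]=a\mathbb E[\delta_U\cdot\delta_X]+\frac{a^2}u\mathbb E|\delta_X|^2,$$

where we substituted $N_1=y_1-uU-aX$. The cross terms cancel, which proves (7). ∎

Fix the data of Lemma 1 and a small rational $\theta>0$. Constants are now independent of $\theta$. Set

$$s=\theta^2,\qquad\varepsilon=\theta^{24},\qquad h=\varepsilon^5,\qquad c=\sqrt{\varepsilon h}.$$

Let $\mathcal A$ be the set of points of $h^2\mathbb Z^d$ with coordinates in $[-h^{-1/100},h^{-1/100}]$. For inputs in $\mathcal A$, consider the links

$$\begin{aligned}S_1&=\sqrt s\,G^{1/2}X_1+Z,& E_1&=(c/\sqrt s)\,G^{-1/2}X_1+Z,\\ S_2&=\sqrt\varepsilon\,G^{1/2}X_2+Z,& E_2&=(c/\sqrt\varepsilon)\,G^{-1/2}X_2+Z,\\ N&=\sqrt h\,G^{-1/2}BX_1+Z,& Y_0&=\sqrt\varepsilon\,G^{1/2}X_2+\sqrt h\,G^{-1/2}BX_1+Z.\end{aligned}\tag{9}$$

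We use the same symbols for $n$ uses of these links. For independent input blocks with $K_k=\mathbb E[X_kX_k^T]$, define

$$\mathcal L=D(N)+D(E_1|S_1,N)+D(E_2|S_2)+I(X_1;X_2|Y_0,E_2)+\frac{c^2n}2\Big(\varphi-\sum_k\tau(\Theta_kK_k)\Big).\tag{10}$$

***Lemma 3)*** *If $\mathcal M$ halts, then $\mathcal L\le O(\theta)c^2n$ for some $n$ and some independent inputs on $\mathcal A^n$. Otherwise, $\mathcal L\ge(\Delta/2-O(\theta))c^2n$ for all $n$ and all such inputs.*

*Proof of Lemma 3)* Suppose that $\mathcal M$ halts. First take centered Gaussian inputs with the covariances of Lemma 1. These have operator norm at most 2, so the log-determinant formulas can be expanded uniformly in $n$. Up to $O(\theta c^2n)$, the first four terms of (10) are

$$0,\qquad\tfrac{c^2}2\operatorname{tr}(G^{-1}K_1GK_1),\qquad\tfrac{c^2}2\operatorname{tr}(G^{-1}K_2GK_2),\qquad\tfrac{c^2}2\operatorname{tr}(BK_1B^TK_2).$$

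Since $\Phi=0$, we get $\mathcal L=O(\theta c^2n)$. Rounding each input letter to $\mathcal A$ has total mean square error $O(h^4n)$. By (5), this changes $\mathcal L$ by $O(h^2n)$, which is negligible.

Now suppose that $\mathcal M$ does not halt. We may assume that $\mathcal L\le c^2n/2$.

*Step 1: Reduction to one inequality.* Split $E_2$ into independent observations $E^a,E^b$ with fractions $1-\theta$ and $\theta$ of its precision. Put $J=I(X_1;X_2|Y_0,E^a)$. Then

$$J-I(X_1;X_2|Y_0,E_2)=I(X_1;E^b|Y_0,E^a)\le D(E^b|Y_0,X_1,E^a)=D(E^b|S_2,E^a).$$

Let $s_1=s$ and $s_2=\varepsilon$, and let $\Gamma_k$ be the second moment matrix of $\mathbb E[X_k|S_k]$. By (4),

$$\frac{2\mathcal L}{c^2}\ge\sum_k\Big(\frac{1-\theta}{s_k}\operatorname{tr}(G^{-1}\Gamma_k)-\operatorname{tr}(\Theta_kK_k)\Big)+n\varphi+\frac2{c^2}\max\{J,D(E^b|S_2,E^a)\}.\tag{11}$$

Put $\tilde K_k=G^{1/2}K_kG^{1/2}$. Comparison with the best linear estimator gives

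$$G^{1/2}\Gamma_kG^{1/2}\succeq s_k\tilde K_k^2(I+s_k\tilde K_k)^{-1}\succeq s_k\tilde K_k^2(I+\theta\tilde K_k)^{-1}.$$

For small $\theta$, the function $x^2/(1+\theta x)$ exceeds any fixed multiple of $x$, up to an additive constant. Hence (11) yields $\operatorname{tr}\tilde K_k^2(I+\theta\tilde K_k)^{-1}=O(n)$ and

$$\operatorname{tr}K_k=O(n),\qquad\operatorname{tr}\Gamma_k=O(s_kn),\qquad D(E^b|S_2,E^a)=O(c^2n).\tag{12}$$

Define $\hat K_k=G^{-1/2}\tilde K_k(I+\theta\tilde K_k)^{-1}G^{-1/2}$. It satisfies

$$0\preceq\hat K_k\preceq K_k,\qquad\hat K_k\preceq\theta^{-1}I,\qquad\operatorname{tr}(K_k-\hat K_k)=O(\theta n),\qquad\Gamma_k\succeq s_k\hat K_kG\hat K_k.$$

It remains to prove

$$J\ge\frac{c^2}2\Big(\operatorname{tr}(BK_1B^T\hat K_2)-O(\theta n)\Big).\tag{13}$$

Indeed, (11) and (13) give $2\mathcal L/(c^2n)\ge\Phi(\hat K_1,\hat K_2)-O(\theta)\ge\Delta-O(\theta)$.

*Step 2: Conditioning user 2.* Write $X=X_2$. We condition on a variable of small information, in the spirit of [20]. Let $Q$, generated from $X$, minimize

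$$\mathbb E\log\det(I+K_Q)+\lambda I(Q;X),\qquad K_Q=\mathbb E[XX^T|Q],\quad\lambda=\frac1{\sqrt\varepsilon\,h}.$$

This is a convex envelope on a finite simplex, so a finite $Q$ attains the minimum. Comparison with a constant $Q$ gives $I(Q;X)=O(\sqrt\varepsilon hn)$. By minimality, every further variable $V$ satisfies

$$\mathbb E\log\det(I+K_Q)-\mathbb E\log\det(I+K_{Q,V})\le\lambda I(V;X|Q).\tag{14}$$

Conditioning on $Q$ increases $D(E^b|S_2,E^a)$ by at most $I(Q;X)$. The precision of $E^b$ is $\theta hG^{-1}$. So (4) and (12) give

$$\mathbb E\big|\mathbb E[X|S_2,E^a,Q]\big|^2=O(\theta^{11}n).\tag{15}$$

Integrating (3) gives $D(S_2)=O(\varepsilon\operatorname{tr}\Gamma_2)=O(\varepsilon^2n)$, and hence $D(S_2|Q)=O(\varepsilon^2n)$. By the Gaussian maximum entropy bound and $G\succeq I$,

$$D(S_2|Q)\ge\tfrac12\mathbb E\sum_x\big(\varepsilon x-\log(1+\varepsilon x)\big),$$

where $x$ runs over the eigenvalues of $K_Q$. For $x\ge\theta^{-3}$, the summand is at least $\varepsilon^2\theta^{-3}x/4$. Let $K_Q^-$ be $K_Q$ with these eigenvalues replaced by zero. Then

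$$\operatorname{tr}(K_2-\mathbb EK_Q^-)=O(\theta^3n).\tag{16}$$

*Step 3: Conditioning user 1.* Write $U=BX_1$. An observation of $U$ with precision $uI$, $u\le2s$, is a degraded version of $S_1$, because $G\succeq2B^TB$. Its posterior mean therefore has second moment $O(sn)$.

Let $\Sigma$ be its posterior covariance. By (3), $\int_s^{2s}\mathbb E\operatorname{tr}\Sigma^2\,du=O(sn)$. Fix $u\in[s,2s]$ with $\mathbb E\operatorname{tr}\Sigma^2=O(n)$. Let $M$ be $\Sigma$ with its eigenvalues above $\theta^{-2}$ replaced by zero. Then

$$BK_1B^T-\mathbb EM\succeq0,\qquad\operatorname{tr}(BK_1B^T-\mathbb EM)=O(\theta^2n).\tag{17}$$

*Step 4: Proof of (13).* Conditioning on a variable generated from one input alone cannot increase $J$. We condition on $Q$ and on an extra observation of $U$ that raises its precision from $hG^{-1}$ to $uI$. Given $Q$, this is the setting of Lemma 2, with $a=c$ and $\Lambda=\varepsilon G+(1-\theta)hG^{-1}$. Thus

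$$J\ge\int_0^c(c-a)\,\mathbb E\big[(X'-\hat X)^TM(X'-\hat X)\big]\,da.\tag{18}$$

Fix $a$. As an observation of $X$, the pair $(y,U)$ is equivalent to $(S_2,E^a)$. So (15) bounds $\mathbb E|\hat X|^2$. By the Cauchy-Schwarz inequality, deleting $\hat X$ from the expectation in (18) changes it by $O(\theta^3n)$.

The pair $(X',Q)$ has the law of $(X,Q)$. The matrix $M$ is a function of $\xi$, and $\xi$ is independent of $Q$. Put $K'=\mathbb E[X'X'^T|Q,\xi]$. By (7) and (14),

$$\mathbb E\log\det(I+K_Q)-\mathbb E\log\det(I+K')=O(\lambda c^2n/s)=O(\theta^{10}n).$$

Apply $\log\det P\le\operatorname{tr}(AP-I)-\log\det A$ with $P=I+K'$ and $A=(I+K_Q)^{-1}+\theta^8M$. Since $\mathbb E[K'|Q]=K_Q\succeq K_Q^-$, we obtain

$$\theta^8\,\mathbb E\operatorname{tr}\big(M(I+K')\big)\ge\mathbb E\log\det\big(I+\theta^8M^{1/2}(I+K_Q^-)M^{1/2}\big)-O(\theta^{10}n).$$

The matrix added to $I$ on the right has operator norm at most $2\theta^3$. The log-determinant is therefore at least $1-\theta^3$ times the trace of that matrix. Using (16) and then (17),

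$$\begin{aligned}\mathbb E[X'^TMX']=\mathbb E\operatorname{tr}(MK')&\ge\operatorname{tr}(\mathbb EM\;\mathbb EK_Q^-)-O(\theta n)\\&\ge\operatorname{tr}(\mathbb EM\;\hat K_2)-O(\theta n)\\&\ge\operatorname{tr}(BK_1B^T\hat K_2)-O(\theta n).\end{aligned}$$

Substituting in (18) proves (13). ∎

We next show that an arbitrary single-letter reward can be added to the sum-rate without leaving the regime (1).

Let $\mathcal W$ be rational, let $g(x_1,x_2)$ take values in $\mathbb Q\log2$, and let $m$ be a large integer. Form $\mathcal W'$ by adding two outputs with independent noise:

- Receiver 1 gets a bit $F_1$ with $\Pr(F_1=1|x_1,x_2)=\frac12+g(x_1,x_2)/(m^2\log2)$.
- Receiver 2 gets $F_2$, which equals $X_2$ with probability $1/m$ and is otherwise uniform on $\mathcal X_2$.

Form $\mathcal W^g$ from $\mathcal W'$ by giving sender 1 an extra input of $m^2$ bits. These reach receiver 1 exactly when $F_1=1$. Put $\kappa=\frac12m^2\log2$.

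***Lemma 4)*** *If $\mathcal W$ satisfies (1), so does $\mathcal W^g$ for large $m$. The maximum of $R_{\mathcal W^g}$ over the extra input is*

$$R_{\mathcal W'}(X_1^n,X_2^n)+n\kappa+\sum_{t=1}^n\mathbb Eg(X_{1,t},X_{2,t}).\tag{19}$$

*Moreover, $0\le R_{\mathcal W'}-R_{\mathcal W}\le nC/m$, where $C$ is computable from $\mathcal W$ and $g$.*

*Proof of Lemma 4)* The delivered bits contribute at most $m^2\log2\sum_t\Pr(F_{1,t}=1)$, with equality for independent uniform bits. This gives (19). The increase from $R_{\mathcal W}$ to $R_{\mathcal W'}$ is at most $n$ times the sum of the capacities of the two added outputs, which gives the last claim.

The first inequality in (1) is preserved, because receiver 2 learns nothing new about user 1. For the second, let $\bar g(x_1)$ be the uniform average of $g(x_1,\cdot)$. Given $x_1$, simulate $F_1$ from $F_2$ by producing a 1 with probability

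$$\frac12+\frac{g(x_1,F_2)-(1-1/m)\bar g(x_1)}{m\log2}.$$

It follows that

$$I(W_2;Y_1,F_1|X_1)\le I(W_2;F_2)+I(W_2;Y_1|X_1,F_2)\le I(W_2;Y_2,F_2).$$

The last step applies (1) conditionally on $F_2$. ∎

***Lemma 5)*** *From $\mathcal M$ one can compute a rational IC with very weak interference, a positive $r\in\mathbb Q\log2$ and a rational $\delta>0$ such that $C_{\rm sum}\ge r+\delta$ if $\mathcal M$ halts, and $C_{\rm sum}\le r-\delta$ otherwise.*

*Proof of Lemma 5)* Let $p=h^{5/4}=\theta^6c^2$ and $\eta=p/10$.

*Step 1: Finite outputs.* For two channels on a finite input alphabet, write $V'\le_\eta V$ if some degraded version $\tilde V$ of $V$ satisfies $V'(\cdot|x)\ge(1-\eta)\tilde V(\cdot|x)$ for all $x$. Then $V'$ can be simulated from $V$ and an erasure link that reveals the input with probability $\eta$. In particular, $n$ uses of $V'$ carry at most $n\eta\log|\mathcal X|$ more information than $n$ uses of $V$. The parameters $\eta$ add under chaining and under products.

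For each link $V$ in (9), we can compute a rational channel $\bar V$ with $\bar V\le_\eta V$ and $V\le_\eta\bar V$. Partition a large box into cubes on which all output densities are nearly constant. Let the exterior be one more cell, and round the cell probabilities with small relative error. To simulate $V$ from $\bar V$, sample uniformly from the reported cube. For the exterior, which has arbitrarily small probability, sample uniformly from the unit ball.

*Step 2: The channel.* Sender $k$ has input $(X_k,T_k)$, with $X_k\in\mathcal A$. Identify the alphabets of $\bar S_2$ and $\bar S_1$ with cyclic groups, and let $T_1$ and $T_2$, respectively, range over them. Let $O_k$ reveal $X_k$ with probability $p$ and be erased otherwise. Let $\bar S_1'$ be a second, conditionally independent copy of $\bar S_1$. The outputs are

$$Y_1=(\bar S_1,\bar N,\bar E_1,O_1,\ \bar S_2+T_1),\qquad Y_2=(\bar Y_0,\bar E_2,O_2,\ \bar S_1'+T_2).\tag{20}$$

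*Step 3: Very weak interference.* Given $(X_2,T_2)$, receiver 2 sees user 1 through $\bar Y_0$ and $\bar S_1'$. For fixed $X_2$ we have $\bar Y_0\le_{2\eta}\bar N$. So this view can be simulated from $(\bar S_1,\bar N,O_1)$, which proves the first inequality in (1).

Given $(X_1,T_1)$, receiver 1 sees user 2 only through $\bar S_2$. Fix any law of $X_1$. It suffices to show that $S_2\le_\eta(Y_0,E_2)$ as channels from $X_2$, since then $\bar S_2\le_{4\eta}(\bar Y_0,\bar E_2)$.

Put $\nu=h/\sqrt\varepsilon$, form $(1-\nu)Y_0+\nu\sqrt{\varepsilon/h}\,GE_2$, and subtract the mean of the interference. The result is the sum of three terms:

- the signal $\sqrt\varepsilon G^{1/2}X_2$, of norm at most 1;
- a centered vector $\zeta$ with $|\zeta|=O(h^{0.49})$;
- Gaussian noise of covariance $(1-\nu)^2I+hG^2\preceq(1-\nu)I$.

Since $|\zeta|^2\le\nu$, we can add Gaussian noise to make the total noise covariance equal to $I$. The first two moments now match those of $Z$. By Taylor expansion, on $|z|\le2h^{-1/100}$ the noise density is the standard Gaussian density times

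$$1+O\big(h^{1.47}(1+|z|)^3\big)=1+O(h^{1.44}).$$

An output of norm above $h^{-1/100}$ has probability $O(h^2)$. Replace it by a uniform point of the unit ball. The resulting density is everywhere at most $1+O(h^{1.44})$ times that of $S_2$. Since $h^{1.44}\ll\eta$, the claim follows.

*Step 4: The sum-rate.* Independent uniform $T_1,T_2$ maximize the entropies of the last components in (20), and so maximize the sum-rate. Up to a sum of explicit single-letter expectations, the maximum is

$$I(X_1;\bar S_1,\bar N,\bar E_1,O_1)-I(X_2;\bar S_2)+I(X_2;\bar Y_0,\bar E_2,O_2)-I(X_1;\bar S_1'|\bar Y_0,X_2).$$

Removing the bars and the $O_k$ changes this by $O(np\log|\mathcal A|)=O(\theta c^2n)$. The expression then becomes

$$I(X_1;N)+I(X_1;E_1|S_1,N)+I(X_2;E_2|S_2)-I(X_1;X_2|Y_0,E_2).$$

By (4), this is $-\mathcal L$ plus further explicit single-letter expectations. Apply Lemma 4 with a reward that cancels all single-letter terms to within $\theta c^2$, and with $m$ large. The resulting channel satisfies (1) and has

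$$C_{\rm sum}=\kappa-\inf\frac{\mathcal L}n+O(\theta c^2).$$

For small $\theta$, Lemma 3 completes the proof, with $r$ close to $\kappa-c^2\Delta/4$ and $\delta\le c^2\Delta/8$. ∎

We can now prove the main result.

**Theorem 1)** *Consider a rational two-user IC with very weak interference and a rational $\delta>0$, with the promise that*

$$\text{either}\quad C_{\rm sum}=R_{\rm TIN}\quad\text{or}\quad C_{\rm sum}\ge R_{\rm TIN}+\delta.$$

*No algorithm decides, for all such inputs, which case holds.*

*Proof of Theorem 1)* Take $\mathcal W,r,\delta$ from Lemma 5. By approximating $R_{\rm TIN}(\mathcal W)$, we can certify that it is greater than $r-\delta$ or that it is less than $r-\delta/2$. In the first case $\mathcal M$ halts. Assume the second.

We give the senders a way to earn exactly $r$. Add a symbol $*$ to each input alphabet, which the channel replaces by a uniformly random original symbol. By data processing, this preserves (1), $C_{\rm sum}$ and $R_{\rm TIN}$. Put $C_0=2\log(|\mathcal X_1||\mathcal X_2|)+1$ and choose $L\ge r+2C_0$ in $\mathbb Q\log2$. Apply Lemma 4 with

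$$g=r\cdot\mathbf 1\{\text{both inputs are }*\}-L\cdot\mathbf 1\{\text{exactly one input is }*\}.$$

For large $m$, the two added outputs raise the sum-rate by at most $\delta/2$ per letter. Also, for every input pair $x$,

$$\sum_{j=1}^2D\big(\mathcal W'_j(\cdot|x)\,\big\|\,\mathcal W'_j(\cdot|*,*)\big)\le C_0,\tag{21}$$

where $\mathcal W'_j$ is the marginal at receiver $j$.

Consider any independent input blocks. At time $t$, let $a_t$, $u_t$ and $b_t$ be the probabilities that both, exactly one and neither of the inputs equal $*$. Independence gives $a_tb_t\le u_t^2/4$, so $\min(a_t,b_t)\le u_t/2$. Let $\mathcal S=\{t:a_t\le b_t\}$. Bounding the information in the outputs outside $\mathcal S$ by (21) gives

$$R_{\mathcal W'}\le|\mathcal S|\,C_{\rm sum}(\mathcal W')+C_0\sum_{t\notin\mathcal S}(u_t+b_t).$$

For $t\in\mathcal S$, the reward $ra_t-Lu_t$ is at most 0. For $t\notin\mathcal S$, we have $ra_t-Lu_t+C_0(u_t+b_t)\le r$. Hence (19) gives

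$$C_{\rm sum}(\mathcal W^g)\le\kappa+\max\{r,C_{\rm sum}(\mathcal W')\}.\tag{22}$$

With $n=1$, the same argument proves (22) with $R_{\rm TIN}$ in place of $C_{\rm sum}$. The input pair $(*,*)$ achieves $\kappa+r$. Therefore $R_{\rm TIN}(\mathcal W^g)=\kappa+r$.

If $\mathcal M$ does not halt, (22) shows that $C_{\rm sum}(\mathcal W^g)=\kappa+r$ exactly. If $\mathcal M$ halts, never using $*$ gives $C_{\rm sum}(\mathcal W^g)\ge\kappa+r+\delta$. An algorithm distinguishing the two cases would solve the halting problem. ∎

***Corollary 1)*** *On the class of rational ICs with very weak interference, the following hold.*

1. *No algorithm computes $C_{\rm sum}$ to a prescribed accuracy.*
2. *The set of channels for which TIN achieves the sum capacity is not recursively enumerable.*
3. *For every $k$, there is a channel whose sum capacity exceeds the $k$-letter HK sum-rate.*

*Proof of Corollary 1)* Since $R_{\rm TIN}$ is computable, item 1 follows from Theorem 1. The condition $C_{\rm sum}>R_{\rm TIN}$ can be certified by searching over $n$ in (2). If equality could also always be certified, we could decide between the two, which proves item 2. The $k$-letter HK sum-rate is computable because its auxiliary alphabets can be bounded [8]. So item 1 implies item 3. ∎

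***Remark 1:*** By item 2, any sound family of noisy interference conditions that an algorithm can certify must miss some channel satisfying (1) on which TIN is optimal. By [1, Corollary 1], Theorem 1 also holds with the HK sum-rate in place of $R_{\rm TIN}$.

### III.B) The Capacity Region of Symmetric Channels

In this subsection the outputs may be continuous.

***Definition:*** *The IC is symmetric if, for each $i$, a finite group acts transitively on $\mathcal X_i$ with the following property. At each receiver, applying a group element to $X_i$ has the same effect as applying a measurable bijection to the output, and this bijection does not depend on the inputs.*

One example is $Y_j=f_j(X_1)+g_j(X_2)+Z_j$, where $f_j,g_j$ are homomorphisms of finite abelian groups and the noise is independent of the inputs. Another is the complex Gaussian IC with PSK inputs and independent uniform phase fading on each link, known at the receiver. No relation between the two users is assumed.

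**Theorem 2)** *The capacity region of a symmetric IC with very weak interference is the set of nonnegative pairs satisfying*

$$\begin{aligned}R_1&\le I(X_1;Y_1|W_2),&R_1+R_2&\le I(X_1,W_2;Y_1)+I(X_2;Y_2|W_2),\\R_2&\le I(X_2;Y_2|W_1),&R_1+R_2&\le I(X_2,W_1;Y_2)+I(X_1;Y_1|W_1)\end{aligned}\tag{23}$$

*for some $P_{W_1X_1}P_{W_2X_2}$ with $X_1$ and $X_2$ uniform.*

*Proof of Theorem 2)* Achievability by semi-joint decoding is [1, Theorem 2], with the usual quantization for continuous outputs.

For the converse, let $j\ne i$ and let $X_j$ be uniform. Define three channels from $X_i$, with outputs

$$\mathsf A_i=(Y_j,X_j),\qquad\mathsf B_i=Y_j,\qquad\mathsf C_i=Y_i.$$

By (1), $\mathsf C_i$ is less noisy than $\mathsf A_i$, and hence than $\mathsf B_i$. These comparisons extend to product channels [21]. Let $\alpha=I(X_1;Y_1|X_2)$, $\beta=I(X_1;Y_2|X_2)$ and $\sigma=I(X_1,X_2;Y_1)$, all evaluated at uniform inputs.

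By symmetry, $I(X_i^n;Y_j^n|X_j^n)=I(X_i^n;\mathsf A_i^n)$ for every law of $X_j^n$. Each quantity $I(X_1^n,X_2^n;Y_j^n)$ is concave in the law of either input and invariant under the coordinatewise group action. It cannot decrease when that input is made uniform. The same holds for $I(X_1^n;\mathsf C_1^n)-I(X_1^n;\mathsf A_1^n)$, whose concavity is the less noisy property. Therefore

$$\begin{aligned}I(X_1^n,X_2^n;Y_1^n)&\le n\alpha+I(X_2^n;\mathsf B_2^n),\\I(X_1^n,X_2^n;Y_2^n)&\le n\beta+I(X_2^n;\mathsf C_2^n),\\I(X_1^n,X_2^n;Y_1^n)-I(X_1^n;\mathsf A_1^n)&\le n(\sigma-\beta).\end{aligned}$$

Drop the subscript 2 from $X_2,\mathsf A_2,\mathsf B_2,\mathsf C_2$. Fano's inequality gives, up to $o(n)$,

$$nR_1\le n\alpha-I(X^n;\mathsf A^n|\mathsf B^n),\qquad n(R_1+R_2)\le n\sigma+I(X^n;\mathsf C^n)-I(X^n;\mathsf A^n).$$

Put $V_t=(\mathsf C^{t-1},\mathsf A_{t+1}^n)$. The Csiszár-Körner identity, as in [1, Lemma 1], gives

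$$I(X^n;\mathsf C^n)-I(X^n;\mathsf A^n)=\sum_t\big(I(X_t;\mathsf C_t|V_t)-I(X_t;\mathsf A_t|V_t)\big).$$

We also have

$$I(X^n;\mathsf A^n|\mathsf B^n)=\sum_tI(X_t;\mathsf A_t|\mathsf B_t,\mathsf B^{t-1},\mathsf A_{t+1}^n)\ge\sum_tI(X_t;\mathsf A_t|\mathsf B_t,V_t).$$

The inequality holds because, given $(\mathsf B_t,\mathsf A_{t+1}^n)$, the sequence $\mathsf C^{t-1}$ carries at least as much information about $\mathsf A_t$ as $\mathsf B^{t-1}$ does. This use of the less noisy order follows [22].

Let $W_2$ consist of a uniform time $t$, the variable $V_t$ and a uniform group element. Applying that element to $X_t$ gives a uniform input $X_2$. Up to $o(1)$, the two bounds become

$$R_1\le\alpha-I(X_2;X_1|Y_1,W_2)=I(X_1;Y_1|W_2),$$

$$R_1+R_2\le\sigma-I(X_2;Y_1|X_1,W_2)+I(X_2;Y_2|W_2)=I(X_1,W_2;Y_1)+I(X_2;Y_2|W_2).$$

The support lemma bounds the alphabet of $W_2$, so we may let $n\to\infty$. This proves the first row of (23). Exchanging the users proves the second row, with an auxiliary $W_1$ that can be taken independent of $W_2$. ∎

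***Remark 2:*** With [1, Corollary 1], Theorem 2 shows that TIN achieves the sum capacity of every symmetric IC satisfying (1). Without symmetry, Theorem 1 shows that the same question is undecidable.
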